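\documentclass[twocolumn]{autart}
\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\def\sat{\operatorname{sat}}
\def\qed{\hfill\vrule height6pt width6pt depth0pt}

\begin{document}
\begin{frontmatter}
\title{A Short Convergence Proof for Range-only Target Encirclement with Smooth Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof that the range-only controller of Dong, You and Song tracks a smooth reference distance exponentially fast. As in their proof, the reference has bounded rate and acceleration, the robot does not start clockwise or hit the target, and the numerical thresholds of the controller are disregarded. The range error obeys a damped oscillator equation, and one Lyapunov inequality yields convergence together with its rate. Only one of their three gain conditions is used. For a constant reference, we show that their claim of convergence from every initial state can fail, but among collision-free motions only for initial states of measure zero. For the controller with thresholds, we prove tracking and absence of collisions from every non-clockwise start, provided that the angle threshold is small and the reference keeps an explicit clearance from the target.
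\end{abstract}
\end{frontmatter}

\section{Introduction}

Surveillance and escort tasks often call for a robot that travels around a target at a prescribed distance. The task is known as \emph{circumnavigation} when this distance is constant, and as \emph{target encirclement} when it may vary with time. The available controllers differ mainly in what the robot can measure.

When both positions are known, the robot can follow a guidance vector field \citep{Frew2008}. When it knows only its own position, it can estimate that of the target from ranges \citep{Shames2012}.

When no position is known, the range has to be fed back directly. For a constant distance, this is done by a sliding mode law in \citet{Matveev2011} and by a geometric law in \citet{Cao2015}. \citet{Dong2019} use backstepping to design a controller for a time-varying distance. Their main result, Proposition~5 of that paper, states that the tracking error decays exponentially after a finite time. Later papers treat moving targets \citep{Dong2022}, isoline tracking \citep{Dong2020} and range constraints \citep{Singh2025} with other controllers. We know of no earlier simplification of the original proof.

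In this work, we prove that result from a single differential inequality, for the same closed loop and under weaker conditions on the gains. The whole proof consists of Lemmas~\ref{lem:osc} and~\ref{lem:decay}, and the result is stated as Proposition~\ref{prop:main}. Its Lyapunov function is a classical one for the damped pendulum \citep[Example~4.4]{Khalil2002}.

We add two complements, on which this proof does not depend. First, \citet[Proposition~1]{Dong2019} also claim convergence from every initial state when the reference is constant. This is false for some admissible gains, including those of their first simulation. For collision-free motions, Proposition~\ref{prop:const} determines exactly when the claim holds and shows that the exceptions always have measure zero. Second, the original analysis leaves out the effect of two numerical thresholds. Proposition~\ref{prop:thr} includes them, assuming a small angle threshold and a reference that keeps clear of the target.

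Section~\ref{sec:prob} states the problem, and Section~\ref{sec:ctrl} recalls the controller and proves the two lemmas. Constant and time-varying references are treated in Sections~\ref{sec:const} and~\ref{sec:smooth}. Section~\ref{sec:ex} applies the results to the parameters of the original simulations, and Section~\ref{sec:con} concludes.

\section{Problem Formulation}\label{sec:prob}

A robot with position $\bm p\in\mathbb R^2$, heading $\theta$ and constant speed $v_c>0$ moves according to
\[
\dot{\bm p}=v_c[\cos\theta,\sin\theta]',\qquad \dot\theta=u .
\]
Its range to a stationary target at an unknown point $\bm p_o$ is $d:=\|\bm p-\bm p_o\|$. Let $\phi$, taken modulo $2\pi$, be the counterclockwise angle from $\bm p-\bm p_o$ to $\dot{\bm p}$. While $d>0$,
\begin{equation}\label{eq:polar}
\dot d=v_c\cos\phi,\qquad \dot\phi=u-\frac{v_c}{d}\sin\phi .
\end{equation}
The robot moves clockwise around the target when $\phi\in(-\pi,0)$.

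The reference $r(t)$ is twice continuously differentiable, and
\begin{equation}\label{eq:ref}
|\dot r(t)|\le r_v,\qquad |\ddot r(t)|\le r_a .
\end{equation}
Let $e:=d-r$ and $\bm z:=[e,\dot e]'$. The objective is to find constants $C,\rho>0$ and a finite time $t_1>t_0$ such that
\begin{equation}\label{eq:goal}
\|\bm z(t)\|\le C\|\bm z(t_1)\|\exp(-\rho(t-t_1)),\quad\forall t\ge t_1 .
\end{equation}

\section{Controller Analysis}\label{sec:ctrl}

This section reduces the closed loop to a scalar equation for $e$ and proves \eqref{eq:goal} for that equation.

\subsection{The range-only based controller}\label{sub:ctrl}

Fix gains $k_1,k_2,k_3>0$, let $\sat(s):=\max\{-1,\min\{s,1\}\}$, and define
\[
g(s):=k_1k_2\sat(s/k_3),\qquad w:=k_1\dot e+g(e)-\ddot r .
\]
The controller of \citet{Dong2019} is
\begin{equation}\label{eq:u}
u=\frac{v_c\alpha}{d}+\frac{w}{v_c\alpha},
\end{equation}
where $\alpha:=|\sin\phi|=(1-\dot d^{\,2}/v_c^2)^{1/2}$. It uses only the range and its derivative, both taken as exact. By \eqref{eq:polar},
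\begin{equation}\label{eq:loop}
\dot\phi=\frac{v_c(\alpha-\sin\phi)}{d}+\frac{w}{v_c\alpha}.
\end{equation}

For implementation, they bound $d$ and $\alpha$ from below by thresholds $\varepsilon_1,\varepsilon_2>0$. Their proofs, however, concern \eqref{eq:loop} with $d(t)>0$ at all times, and $\varepsilon_2$ enters only as the value of $\alpha$ in the last denominator when $\sin\phi=0$; see their equations (16), (17) and (25). We adopt the same setting. Thus a \emph{trajectory} is a locally absolutely continuous solution $(d,\phi)$ of this closed loop on $[t_0,\infty)$ with $d>0$. The thresholds are restored in Proposition~\ref{prop:thr}, where $d>0$ becomes a conclusion.

The gain condition that we need is
\begin{equation}\label{eq:gain}
k_1(v_c-k_2-r_v)>r_a .
\end{equation}
Together with \eqref{eq:polar} and \eqref{eq:ref}, it gives
\begin{equation}\label{eq:w}
|w-k_1v_c\cos\phi|\le b:=k_1(k_2+r_v)+r_a<k_1v_c .
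\end{equation}

\subsection{Interpreting the closed loop as a damped oscillator}

\begin{lem}\label{lem:osc}
Assume \eqref{eq:ref} and \eqref{eq:gain}. If a trajectory has $\phi(t_*)\in[0,\pi]$, then for all $t>t_*$,
\begin{equation}\label{eq:osc}
\ddot e+k_1\dot e+g(e)=0 .
\end{equation}
\end{lem}
\begin{pf}
On any bounded time interval, the first term of \eqref{eq:loop} is $O(\alpha)$. By \eqref{eq:w}, we therefore have $\dot\phi>0$ for $\phi$ near $0$ and $\dot\phi<0$ for $\phi$ near $\pi$. Hence $\phi(t)\in(0,\pi)$ for all $t>t_*$. There $\alpha=\sin\phi$, so $\ddot d=-v_c\alpha\dot\phi=-w$, which is \eqref{eq:osc}. \qed
\end{pf}

\begin{lem}\label{lem:decay}
For any $k_1,k_2,k_3>0$, there are $C,\rho>0$ such that every solution of \eqref{eq:osc} on an interval $(t_*,\infty)$ satisfies \eqref{eq:goal} for some $t_1>t_*$.
\end{lem}
\begin{pf}
Let $y:=\dot e+k_1e$, so that $\dot y=-g(e)$, and take
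\[
V:=\dot e^2+y^2+4\int_0^e g(s)\,\mathrm ds .
\]
The first two terms are a positive definite form in $\bm z$. The last lies between $0$ and $2\kappa e^2$, where $\kappa:=k_1k_2/k_3$. Thus $c_1\|\bm z\|^2\le V\le c_2\|\bm z\|^2$, with $c_1,c_2>0$ depending only on the gains. Since $e\,g(e)\ge\kappa\min\{e^2,k_3^2\}$,
\begin{align*}
\dot V&=-2\dot e\,(k_1\dot e+g(e))-2y\,g(e)+4\dot e\,g(e)\\
&=-2k_1\big(\dot e^2+e\,g(e)\big)\\
&\le-2k_1\min\{1,\kappa\}\min\{\|\bm z\|^2,k_3^2\}\\
&\le-2\rho\min\{V,1\},
\end{align*}
where $\rho:=k_1\min\{1,\kappa\}\min\{1/c_2,k_3^2\}$. Hence $V\le1$ from some finite time $t_1>t_*$ on, and then $\dot V\le-2\rho V$. This gives \eqref{eq:goal} with $C=\sqrt{c_2/c_1}$. \qed
\end{pf}

\subsection{Comparison with the literature}

The sign test at $\phi=0$ and $\phi=\pi$ in Lemma~\ref{lem:osc} is due to \citet{Dong2019}. They continue with a Lyapunov function of the backstepping error $\dot e+k_2\sat(e/k_3)$. Its derivative involves that of the saturation, so two regions are computed separately, one of them by a discriminant test, and the condition $k_1>k_2/k_3$ appears. This gives asymptotic convergence. The rate is obtained in a second stage, by passing to the unsaturated region and diagonalizing the linear system there.

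For a constant reference, their first stage is instead an energy function with LaSalle's principle, which is also the tool used for other controllers in \citet{Dong2020} and \citet{Singh2025}. That argument could be applied to \eqref{eq:osc}, but would still need the second stage.

Lemma~\ref{lem:decay} replaces both stages. It never differentiates the saturation and uses no stability theorem, invariance principle, linearization or eigenvalue. The function $V$ is not new. It is twice the sum of the energies of \eqref{eq:osc} in the phase plane $(e,\dot e)$ and in the Li\'enard plane $(e,y)$. When $g$ is a sine, it is a multiple of the function in \citet[Example~4.4]{Khalil2002}.

No information on the final rate is lost. Since $e\to0$, equation \eqref{eq:osc} is eventually linear, with the same characteristic polynomial $\lambda^2+k_1\lambda+\kappa$ as in their Lemma~4.

\section{Target Encirclement with a Constant Reference Distance}\label{sec:const}

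Let $r(t)\equiv r_c>0$. With $r_v=r_a=0$, condition \eqref{eq:gain} reads $k_2<v_c$. In this section the initial heading is arbitrary.

\subsection{Stability and convergence}

\begin{prop}\label{prop:const}
Consider \eqref{eq:polar} under \eqref{eq:u} with $r(t)\equiv r_c$, $0<k_2<v_c$ and $k_3=r_c$.
\begin{itemize}
\item[(a)] If $k_1k_2r_c<8v_c^2$, every trajectory satisfies \eqref{eq:goal} for some finite $t_1>t_0$.
\item[(b)] If $k_1k_2r_c\ge8v_c^2$, the same holds for every trajectory whose initial state $(d,\phi)$ lies outside a set of measure zero. However, some trajectory has a constant nonzero error.
\end{itemize}
The constants $C$ and $\rho$ depend only on the gains.
\end{prop}

The exceptions in (b) include clockwise circles. \citet{Dong2019} notice these equilibria and show that they are unstable, but a robot that starts on such a circle stays on it. Their Proposition~1 therefore needs the correction in (b). An exceptional null set of the same kind is found for another controller by \citet{Singh2025}, using the stable manifold theorem.

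\subsection{Proof of Proposition~\ref{prop:const}}

Lemmas~\ref{lem:osc} and~\ref{lem:decay} cover every trajectory for which $\phi$ reaches $[0,\pi]$. It remains to study the set $\mathcal N$ of initial states of trajectories with $\phi(t)\in(-\pi,0)$ for all $t\ge t_0$. We do so by showing that the clockwise flow expands area, an idea familiar from the Bendixson--Dulac criterion and from \citet{Rantzer2001}.

For $\phi\in(-\pi,0)$, we have $\ddot d=v_c\alpha\dot\phi$, and \eqref{eq:loop} gives
\begin{equation}\label{eq:cw}
\ddot d=2(v_c^2-\dot d^{\,2})/d+k_1\dot d+g(d-r_c).
\end{equation}
The substitution $q:=d^3/3$ removes the quadratic term:
\begin{equation}\label{eq:q}
\ddot q=k_1\dot q+d^2F(d),
\end{equation}
where $F(d):=2v_c^2/d+g(d-r_c)$. The function $F$ is positive on $[r_c,\infty)$, and on $(0,r_c)$,
\begin{equation}\label{eq:F}
d\,F(d)=2v_c^2-k_1k_2\,d(r_c-d)/r_c .
\end{equation}
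Thus $F$ is positive everywhere if $k_1k_2r_c<8v_c^2$, and has a zero in $(0,r_c)$ otherwise.

\begin{lem}\label{lem:cw}
Under the conditions of Proposition~\ref{prop:const}, $\mathcal N$ has measure zero. It is empty if $F$ is positive everywhere.
\end{lem}
\begin{pf}
Along a trajectory starting in $\mathcal N$,
\begin{equation}\label{eq:in}
F>0\ \text{on}\ [d(t),\infty)\quad\Longrightarrow\quad\dot d(t)<0 .
\end{equation}
Otherwise, by \eqref{eq:q}, $\dot q$ would become positive and then grow exponentially, whereas $|\dot d|\le v_c$ allows only cubic growth of $q$.

Use $(q,\dot q)$ as smooth coordinates on the clockwise states. The set $\mathcal N$ is measurable, since the states whose solutions exist and remain clockwise on $[t_0,t_0+n]$ form an open set for each $n$. For an integer $j\ge r_c$, the set $\mathcal N_j:=\mathcal N\cap\{d\le j\}$ is bounded, and the flow maps it into itself by \eqref{eq:in}. The vector field of \eqref{eq:q} has divergence $k_1$, so Liouville's formula shows that the flow multiplies area by $\exp(k_1)>1$ in unit time. (The corner of $g$ is harmless: smoothing $g$ leaves the divergence unchanged, and the flows converge locally uniformly.) Hence every $\mathcal N_j$ has area zero, and so does $\mathcal N$.

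Now let $F$ be positive everywhere. Then $\inf F>0$, because $F$ tends to $\infty$ at $0$ and to $k_1k_2$ at $\infty$. Rewrite \eqref{eq:cw} as
\[
\ddot d=\Big(1-\frac{\dot d^{\,2}}{v_c^2}\Big)F(d)+\frac{\dot d^{\,2}}{v_c^2}\,g(d-r_c)+k_1\dot d .
\]
As $g$ is bounded, there is $\eta>0$ such that $\ddot d\ge\frac12\inf F$ whenever $|\dot d|\le\eta$. Along a trajectory starting in $\mathcal N$, $\dot d$ stays negative by \eqref{eq:in}, so it can never lie in $[-\eta,0)$. Thus $\dot d<-\eta$ at all times, which contradicts $d>0$. \qed
\end{pf}

\emph{Proof of Proposition~\ref{prop:const}.}
A trajectory starting outside $\mathcal N$ satisfies \eqref{eq:goal} by Lemmas~\ref{lem:osc} and~\ref{lem:decay}. Lemma~\ref{lem:cw} then gives (a) and the first part of (b). In case (b), let $d_*\in(0,r_c)$ be a zero of $F$. Then $(d,\phi)\equiv(d_*,-\pi/2)$ is a trajectory with $e\equiv d_*-r_c\ne0$. \qed

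\section{Target Encirclement with Smooth Patterns}\label{sec:smooth}

We now state the main result.

\begin{prop}\label{prop:main}
Consider \eqref{eq:polar} under \eqref{eq:u}, where $r$ is twice continuously differentiable and satisfies \eqref{eq:ref}. If
\[
k_1(v_c-k_2-r_v)>r_a,
\]
then every trajectory with $\phi(t_0)\in[0,\pi]$ satisfies \eqref{eq:goal} for some finite $t_1>t_0$. The constants $C$ and $\rho$ depend only on $k_1,k_2,k_3$.
\end{prop}
\begin{pf}
Apply Lemma~\ref{lem:osc} with $t_*=t_0$, and then Lemma~\ref{lem:decay}. \qed
\end{pf}

This contains Proposition~5 of \citet{Dong2019}, which also assumes $k_1>k_2/k_3$ and $k_1(v_c^2-r_v^2)>r_vr_a$. The former is a real restriction, now removed. The latter already follows from \eqref{eq:gain}.

The next result goes beyond the original analysis by letting the thresholds act. For $\varepsilon_1>0$ and $\varepsilon_2\in(0,1)$, let $\hat d:=\max\{d,\varepsilon_1\}$, $\hat\alpha:=\max\{\alpha,\varepsilon_2\}$ and $\hat w:=k_1\dot e+g(\hat d-r)-\ddot r$. The implemented controller is
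\begin{equation}\label{eq:uhat}
u=\frac{v_c\hat\alpha}{\hat d}+\frac{\hat w}{v_c\hat\alpha}.
\end{equation}
Some further hypothesis is now unavoidable. Indeed, $\hat w$ also satisfies \eqref{eq:w}, so $|u|\le\bar u:=v_c/\varepsilon_1+2k_1/\varepsilon_2$. If $r\equiv r_c<v_c/\bar u$, then $\bm z\to\bm0$ would make $\phi$ converge while $|\dot\phi|$ stays bounded away from zero, by \eqref{eq:polar}. This is impossible.

\begin{prop}\label{prop:thr}
Consider \eqref{eq:polar} under \eqref{eq:uhat}. Besides \eqref{eq:ref} and \eqref{eq:gain}, assume that
\begin{gather}
m:=k_1v_c\sqrt{1-\varepsilon_2^2}-b>v_c^2\varepsilon_2^2/\varepsilon_1,\label{eq:small}\\
\liminf_{t\to\infty}r(t)>\varepsilon_1+k_2/k_1 .\label{eq:clear}
\end{gather}
If $d(t_0)>0$ and $\phi(t_0)\in[0,\pi]$, then the robot never hits the target, and \eqref{eq:goal} holds for some finite $t_1>t_0$ with the constants of Lemma~\ref{lem:decay}.
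\end{prop}

By \eqref{eq:w}, condition \eqref{eq:small} holds for all sufficiently small $\varepsilon_2$. We do not claim that the clearance in \eqref{eq:clear} is optimal.

\begin{pf}
We show that both thresholds eventually cease to act. Let $\delta:=\arcsin\varepsilon_2$ and $\mu:=m/(v_c\varepsilon_2)-v_c\varepsilon_2/\varepsilon_1>0$. For $\phi\in[0,\pi]$,
\[
\dot\phi=\frac{\hat w}{v_c\hat\alpha}+v_c\Big(\frac{\hat\alpha}{\hat d}-\frac{\alpha}{d}\Big).
\]
By \eqref{eq:w}, $\hat w\ge m$ on $[0,\delta]$ and $\hat w\le-m$ on $[\pi-\delta,\pi]$. Hence $\dot\phi\le-\mu$ on $[\pi-\delta,\pi]$. Also $\dot\phi\ge\mu$ at $\phi=0$, and on all of $[0,\delta]$ if $d\ge\varepsilon_1$.

Thus $\phi$ stays in $[0,\pi]$ and cannot tend to $\pi$. Since $u$ is bounded, the heading $\theta$ has a limit at every finite time, so an arrival at the target would force $\phi\to\pi$. Therefore $d>0$ at all times, and $\phi\le\pi-\delta$ for $t\ge t_0+\delta/\mu$. From then on, $\ddot d=-v_c\alpha\dot\phi$ gives
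\begin{align*}
\ddot d+\hat w={}&\Big(1-\frac{\alpha}{\hat\alpha}\Big)\Big(\hat w-\frac{v_c^2\alpha\hat\alpha}{\hat d}\Big)\\
&+v_c^2\alpha^2\Big(\frac1d-\frac1{\hat d}\Big)\ge0,
\end{align*}
because $\alpha<\hat\alpha$ only for $\phi<\delta$, where $\hat w\ge m>v_c^2\alpha\hat\alpha/\hat d$. With $y=\dot e+k_1e$, this reads
\[
\dot y=\ddot e+k_1\dot e\ge-g(\hat d-r)\ge-k_1k_2 .
\]
In particular, $\liminf\dot e\ge-k_2$.

Fix $\eta\in(0,k_2)$. For large $t$, we have $\dot e\ge-k_2-\eta$ and, by \eqref{eq:clear}, $\varepsilon_1-r\le-\eta/k_1$. If $y\le-k_2-2\eta$ at such a time, then $e\le-\eta/k_1$. It follows that $\hat d-r\le-\eta/k_1$ and $\dot y\ge g(\eta/k_1)>0$. Hence $y\ge-k_2-2\eta$ eventually. As $\eta$ is arbitrary, $\liminf y\ge-k_2$, and $\dot e=-k_1e+y$ yields $\liminf e\ge-k_2/k_1$.

By \eqref{eq:clear}, $d>\varepsilon_1$ for all large $t$. Then $\phi$ enters $[\delta,\pi-\delta]$ and stays there. From that time on, $\hat d=d$ and $\hat\alpha=\sin\phi$, so \eqref{eq:osc} holds and Lemma~\ref{lem:decay} applies. \qed
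\end{pf}

\section{Examples}\label{sec:ex}

We take $v_c=0.5$, $k_1=20$, $k_3=2$ and $\varepsilon_1=\varepsilon_2=0.01$, as in Sections~6.1 and~6.2 of \citet{Dong2019}.

\subsection{Target encirclement with a constant distance}

Their first simulation has $r_c=2$ and $k_2=0.45$. Here $k_1k_2r_c=18$ and $8v_c^2=2$, so Proposition~\ref{prop:const}(b) applies. By \eqref{eq:F}, the zeros of $F$ solve $d(2-d)=1/9$, that is,
\[
d_*=1\pm2\sqrt2/3\approx1.943,\ 0.057 .
\]
At $(d,\phi)=(d_*,-\pi/2)$, the input is
\[
u=\frac{1}{2d_*}+9(d_*-2)=-\frac{v_c}{d_*},
\]
and the robot circles clockwise forever at the wrong radius. Neither threshold acts on these circles, so they are counterexamples to global convergence for both \eqref{eq:u} and \eqref{eq:uhat}.

\subsection{Target encirclement with smooth patterns}

Their second simulation has $r(t)=20+1.8\sin(0.2t)$ and $k_2=0.1$. Then $r_v=0.36$, $r_a=0.072$ and $b=9.272<10=k_1v_c$. Condition \eqref{eq:small} holds since $m>0.72>0.0025$, and \eqref{eq:clear} holds since $18.2>0.015$. Proposition~\ref{prop:thr} therefore guarantees tracking under \eqref{eq:uhat} for every $d(t_0)>0$ and $\phi(t_0)\in[0,\pi]$. The guarantee persists for every $k_3>0$, whereas the original conditions require $k_3>0.005$.

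\section{Conclusions}\label{sec:con}

Under one gain condition, the range error of a collision-free motion that does not start clockwise obeys a damped oscillator equation. One classical Lyapunov function then proves the encirclement theorem of Dong, You and Song. For a constant reference and their choice of gains, all collision-free motions converge exactly when $k_1k_2r_c<8v_c^2$, and otherwise the exceptions have measure zero. With the thresholds in place, the encirclement theorem remains valid for a small angle threshold and a reference with the clearance \eqref{eq:clear}.

\end{document}
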